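# Inner approximation without downward closure

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vries, Raach, and Vohra [2025] determine the worst-case ratio of the greedy algorithm when it is confined to an independence system inside a given independence system $(E,\mathcal I)$. We remove the requirement that the inner family be downward closed. First, we find the exact ratio for every subfamily of $\mathcal I$ that contains the empty set. The best subfamily is at least as good as every deterministic algorithm that scans the elements by decreasing value and decides on each irrevocably. Second, we show that the gain can be almost as large as the rank $r$. For every fixed $\varepsilon>0$ there are independence systems on which an inner family guarantees $1-\varepsilon$, while every inner independence system guarantees only $O(\log^7 r/r)$. With a ground set of size polynomial in $r$, we obtain $O(r^{-1+\varepsilon})$ in place of this bound. The gain never exceeds a factor $2r/\log_2 r$. The guarantee extends to packing instances and, with a loss that depends on curvature, to nondecreasing objectives with diminishing returns.

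**KEYWORDS**

accessible set systems, greedy algorithm, independence systems, inner approximation, packing problems

## 1 | INTRODUCTION

We study greedy heuristics for choosing a most valuable member of an independence system under nonnegative additive values. Jenkyns (1976) and Korte and Hausmann (1978) proved that the worst-case ratio of the greedy algorithm is the rank-quotient. One can do better by forbidding some feasible sets in advance. Milgrom (2017) and de Vries and Vohra (2020) confine the algorithm to a matroid inside the given system. De Vries et al. (2025) allow any inner independence system. Their Theorems 2 and 16 give the exact ratio, and their examples show that it can exceed both earlier guarantees. To our knowledge, theirs is the strongest published guarantee of this kind.

All these restrictions are downward closed. The greedy algorithm has no need of this property, since it never removes an element. The property also has a cost. A small set may block far more than it is worth, while a superset blocks the same elements but is large enough to pay for them. A downward closed family cannot forbid the first and keep the second.

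We therefore let the algorithm run on an arbitrary *inner family*. Theorem 2 gives its exact worst-case ratio. Our main result, Theorem 5, shows that the improvement is nearly as large as it could be. In a system of rank $r$, choosing a single best element guarantees $1/r$. We construct systems in which no inner independence system improves on this by more than a polylogarithmic factor, although an inner family guarantees $1-\varepsilon$ for any fixed $\varepsilon>0$. The negative statement covers the plain greedy algorithm and all inner matroids. Theorem 3 shows that no further gain is possible within a class of deterministic sequential rules, even if they remember all the values they have seen.

Greedy algorithms on families that are not downward closed are familiar from the theory of greedoids and accessible set systems (Helman et al., 1993; Korte et al., 1991); see Streit and Garg (2026) for recent approximation results. There the family is the given constraint. Here it is chosen by the designer, and the benchmark may lie outside it. Our proof of Theorem 2 adapts the level-set argument of Korte and Hausmann (1978). The adversary argument for Theorem 3 is of the kind used for priority algorithms (Borodin et al., 2003). Our second construction borrows the on-the-fly sampling of tree paths that Döttling et al. (2019) introduced for proofs of sequential work.

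### 1.1 | A motivating example

The effect can be seen with seven elements.

**Example 1.** Let $E=\{a,b,c,z_1,\dots,z_4\}$. A set is independent if it contains none of the triples $\{a,b,z_i\}$ for $i\le4$ and $\{a,c,z_i\}$ for $i\le3$. Let $\mathcal J$ be any inner independence system. In each case below, the listed elements have value one, the others have value zero, and ties are broken adversely.

- If $\{a,b\}\in\mathcal J$, take $a,b,z_1,\dots,z_4$. Greedy ends with value 2, and the optimum is 5.
- If $\{a,b\}\notin\mathcal J$ but $\{a,c\}\in\mathcal J$, take $a,b,c,z_1,z_2,z_3$. Downward closure excludes $\{a,b,c\}$, so the ratio is again $2/5$.
- If neither pair is in $\mathcal J$, take $a,b,c$. The ratio is at most $1/3$.

Thus no inner independence system guarantees more than $2/5$. If we forbid only $\{a,b\}$ and keep its superset $\{a,b,c\}$, the guarantee is $1/2$ (see Appendix A.2).

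### 1.2 | Outline of the paper

Section 2 analyzes the greedy algorithm on inner families. Section 3 compares them with inner independence systems. Section 4 treats packing instances, Section 5 discusses auctions and knapsack constraints, and Section 6 concludes. Two probabilistic lemmas are proved in the appendix.

## 2 | GREEDY ALGORITHM AND INNER APPROXIMATION BY ARBITRARY FAMILIES

Write $[n]:=\{1,\dots,n\}$ and $A+e:=A\cup\{e\}$. An **independence system** $(E,\mathcal I)$ consists of a finite nonempty set $E$ and a downward closed family $\mathcal I\subseteq2^E$ that contains $\emptyset$. For $v\in\mathbb R^E_+$, put $v(A):=\sum_{e\in A}v_e$.

As in Milgrom (2017) and de Vries et al. (2025), the benchmark is $V^*(\mathcal O,v):=\max_{O\in\mathcal O}v(O)$ for a given **acceptable set** $\mathcal O\subseteq\mathcal I$. We assume throughout that the members of $\mathcal O$ cover $E$. Put

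$$r_{\mathcal O}(S):=\max_{O\in\mathcal O}|O\cap S|,\qquad r:=r_{\mathcal O}(E).$$

The function $r_{\mathcal O}$ is nondecreasing, subadditive, and positive on nonempty sets. For $\mathcal O=\mathcal I$ it is the usual rank function.

> **Definition.** An **inner family** is any $\mathcal F\subseteq\mathcal I$ with $\emptyset\in\mathcal F$. It is an **inner independence system** if it is downward closed. A member of $\mathcal F$ is **reachable** if it can be built from $\emptyset$ one element at a time without leaving $\mathcal F$. For $A\in\mathcal F$, let
> $$\operatorname{cl}_{\mathcal F}(A):=A\cup\{e\in E:A+e\notin\mathcal F\}.$$
> The **quotient** of $\mathcal F$ is
> $$\omega(\mathcal F):=\min\left\{\frac{|A|}{r_{\mathcal O}(\operatorname{cl}_{\mathcal F}(A))}:A\text{ reachable},\ \operatorname{cl}_{\mathcal F}(A)\ne\emptyset\right\}.$$

If $\mathcal F$ is downward closed, all its members are reachable, and $A\in\mathcal F$ is a basis of $S$ exactly when $A\subseteq S\subseteq\operatorname{cl}_{\mathcal F}(A)$. In that case $\omega(\mathcal F)$ is the generalized rank-quotient of de Vries et al. (2025).

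**Algorithm 1.** Greedy algorithm for inner families

```
Input:  An inner family F, given by a membership oracle; values v ≥ 0
Set A = ∅
while some e ∉ A has A + e ∈ F and v_e > 0 do
    add such an element of largest value to A
return A
```

An element that is unavailable in one iteration may become available later. This cannot happen in an independence system, where the algorithm attains the usual greedy value. We write $V^{greedy}(\mathcal F,v)$ for the least value of an output over all ways of breaking ties.

**Theorem 2.** *For every inner family $\mathcal F$,*

$$\min_{v\in\mathbb R^E_+\setminus\{\mathbf 0\}}\frac{V^{greedy}(\mathcal F,v)}{V^*(\mathcal O,v)}=\omega(\mathcal F).$$

*Proof.* Let $X$ be an output. For $\theta>0$, put $S_\theta:=\{e:v_e\ge\theta\}$, and let $A$ be the last set of the run that is contained in $S_\theta$. If some $e\in S_\theta\setminus A$ had $A+e\in\mathcal F$, the algorithm would next add an element of $S_\theta$. Hence $S_\theta\subseteq\operatorname{cl}_{\mathcal F}(A)$, and

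$$|X\cap S_\theta|\ge|A|\ge\omega(\mathcal F)\,r_{\mathcal O}(S_\theta).\tag{1}$$

For each $O\in\mathcal O$ it follows that

$$v(X)=\int_0^\infty|X\cap S_\theta|\,d\theta\ge\omega(\mathcal F)\int_0^\infty|O\cap S_\theta|\,d\theta=\omega(\mathcal F)\,v(O).$$

Conversely, let $A$ attain $\omega(\mathcal F)$, and let $v$ be the indicator vector of $\operatorname{cl}_{\mathcal F}(A)$. Since $A$ is reachable and its elements have the largest value, some run arrives at $A$. That run stops with value $|A|$, whereas $V^*(\mathcal O,v)=r_{\mathcal O}(\operatorname{cl}_{\mathcal F}(A))$. ∎

Let $\omega_{\rm fam}$, $\omega_{\rm ind}$, and $\omega_{\rm mat}$ be the largest quotients of an inner family, an inner independence system, and an inner matroid. Then

$$1/r\le\omega_{\rm mat}\le\omega_{\rm ind}\le\omega_{\rm fam}\le1.$$

The first inequality comes from the matroid of sets with at most one element. The last follows by taking a unit vector for $v$.

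Algorithm 1 remembers only its current set. We show next that more memory does not help.

> **Definition.** A **sequential rule** is a deterministic procedure that knows $\mathcal I$ and $\mathcal O$ and maintains an accepted set in $\mathcal I$, initially empty. In each round it names a *menu* of elements not yet shown. If the menu has no element of positive value, the procedure ends and outputs the accepted set. Otherwise a most valuable element of the menu is shown with its value, and the rule accepts or discards it irrevocably. Menus and decisions may depend on everything shown so far. The **guarantee** of the rule is the infimum of its ratio to $V^*(\mathcal O,v)$ over all $v\neq\mathbf 0$ and all ways of breaking ties.

Algorithm 1 is a sequential rule. So is every deterministic algorithm that receives the elements by decreasing value and decides on each at once: its menu consists of all elements not yet shown.

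**Theorem 3.** *The best guarantee of a sequential rule is $\omega_{\rm fam}$.*

*Proof.* Theorem 2 shows that $\omega_{\rm fam}$ is attained. Now take a rule with guarantee $t$. Let $\mathcal F$ consist of the accepted sets of all its partial runs on the all-ones vector, under all ways of breaking ties. This is an inner family.

Fix $A\in\mathcal F$, and take a longest such partial run with accepted set $A$. Let $M$ be the next menu. Any $e\in M$ could be shown next, and by maximality the rule would accept it. Thus $A+e\in\mathcal F$ for all $e\in M$, so $\operatorname{cl}_{\mathcal F}(A)\subseteq E\setminus M$.

All elements shown so far lie outside $M$. The same partial run is therefore possible when $v$ is the indicator vector of $E\setminus M$, and it then ends with output $A$. Hence $|A|\ge t\,r_{\mathcal O}(E\setminus M)\ge t\,r_{\mathcal O}(\operatorname{cl}_{\mathcal F}(A))$. This gives $\omega(\mathcal F)\ge t$. ∎

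Best families of either kind can be found by pruning.

**Proposition 4.** *Fix $t\in(0,1]$. Starting from $\mathcal F=\mathcal I$, repeatedly delete a set $A$ with $|A|<t\,r_{\mathcal O}(\operatorname{cl}_{\mathcal F}(A))$ until none remains. Then $\emptyset$ survives if and only if $\omega_{\rm fam}\ge t$. If all supersets of $A$ are deleted with $A$, then $\emptyset$ survives if and only if $\omega_{\rm ind}\ge t$.*

*Proof.* If $\emptyset$ survives, the final family has quotient at least $t$, and in the second variant it is downward closed.

Conversely, let $\omega(\mathcal G)\ge t$. We may assume that all members of $\mathcal G$ are reachable, since removing the others does not change the quotient. While $\mathcal G\subseteq\mathcal F$, we have $\operatorname{cl}_{\mathcal F}(A)\subseteq\operatorname{cl}_{\mathcal G}(A)$ for $A\in\mathcal G$. So no member of $\mathcal G$ is chosen for deletion. If $\mathcal G$ is downward closed, none contains a chosen set either. Thus $\mathcal G$ survives. ∎

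Only the values $t=i/j$ with $1\le i\le j\le r$ need to be tried. Both optima can therefore be computed in polynomial time when $\mathcal I$ and $\mathcal O$ are listed explicitly.

## 3 | COMPARISON TO INNER INDEPENDENCE SYSTEM APPROXIMATION

Our main result determines the largest possible ratio $\omega_{\rm fam}/\omega_{\rm ind}$ at rank $r$, up to a polylogarithmic factor.

**Theorem 5.** *Let $r\ge2$ and $\varepsilon\in(0,1]$.*

*(a) For every independence system and acceptable set with $r_{\mathcal O}(E)=r$,*

$$\omega_{\rm fam}\le\frac{2r}{\log_2r}\,\omega_{\rm ind}.$$

*(b) Fix $\varepsilon$ and an integer $h\ge3$. For all sufficiently large $r$ there is an independence system of rank $r$ on $r^{O(1)}$ elements such that, with $\mathcal O=\mathcal I$,*

$$\omega_{\rm fam}\ge\frac1{1+\varepsilon}\qquad\text{and}\qquad\omega_{\rm ind}=O(r^{-1+2/h}).$$

*The system and a family with quotient at least $1/(1+\varepsilon)$ have descriptions of polynomial size that allow membership tests in polynomial time. The implied constants depend on $\varepsilon$ and $h$.*

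*(c) There is an independence system of rank $r$ such that, with $\mathcal O=\mathcal I$ and an absolute constant $C$,*

$$\omega_{\rm fam}\ge\frac1{1+\varepsilon}\qquad\text{and}\qquad\omega_{\rm ind}\le\frac{C(\log_2 r)^7}{\varepsilon r}.$$

*Proof of Theorem 5(a).* Let $\mathcal F$ be a best inner family, and put $s:=\lceil\frac12\log_2r\rceil$. Let $\mathcal J$ consist of the sets of size at most $s$ all of whose subsets lie in $\mathcal F$. It is downward closed, and its members are reachable in $\mathcal F$.

If $A\in\mathcal J$ and $|A|<s$, then $\operatorname{cl}_{\mathcal J}(A)\subseteq\bigcup_{B\subseteq A}\operatorname{cl}_{\mathcal F}(B)$. By subadditivity,

$$\omega_{\rm fam}\,r_{\mathcal O}(\operatorname{cl}_{\mathcal J}(A))\le\sum_{B\subseteq A}|B|\le2^{s-2}|A|\le\frac{\sqrt r}{2}|A|\le\frac{2r}{\log_2r}|A|.$$

If $|A|=s$, the left side is at most $r$, which is again at most the right side. Hence $\omega(\mathcal J)\ge\omega_{\rm fam}\log_2r/(2r)$. ∎

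The constructions for (b) and (c) follow one plan. Each element has a **color** in $[r]$, and a set is **rainbow** if its elements have distinct colors. The independent sets are the rainbow sets that contain none of certain small forbidden sets. A good inner independence system must let us add elements to any small member, and downward closure lets us remove them. Alternating these steps leads to a forbidden set. When elements can only be added, excluding a few colors is enough to avoid all forbidden sets.

**Lemma 6.** *Let $\mathcal O=\mathcal I$, and let $\mathcal J$ be an inner independence system with $\omega(\mathcal J)>s/r$. If $A\in\mathcal J$ has $|A|\le s$ and $O\in\mathcal I$ has $|O|=r$, then $A+e\in\mathcal J$ for some $e\in O\setminus A$.*

*Proof.* Otherwise $O\subseteq\operatorname{cl}_{\mathcal J}(A)$, which gives $\omega(\mathcal J)\le s/r$. ∎

### 3.1 | An example of polynomial size

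Put

$$k:=\lfloor r^{1/h}\rfloor+1,\quad m:=k^2,\quad u:=h+2+\lceil6/\varepsilon\rceil,\quad U:=1+u+\dots+u^h.$$

Then $k^h>r$. We take $r$ large enough that $k\ge u$. The following lemma is proved in Appendix A.1.

**Lemma 7.** *There are $u$-element sets $P_1,\dots,P_r\subseteq[m]$ such that, for every $Q\subseteq[m]$ with $|Q|\le k$, at most $\varepsilon|Q|/2$ colors $y$ satisfy $|P_y\cap Q|\ge u-1$.*

*Proof of Theorem 5(b).* Take the complete $m$-ary tree of height $h$, with leaves at height zero. We define **terms** recursively.

- A term at a leaf $a$ is a pair $x=(a,y)$ with $y\in[r]$. Put $K(x):=\{x\}$.
- A term at an internal vertex $a$ is a triple $x=(a,y,(x_i)_{i\in P_y})$, where $y\in[r]$ and $x_i$ is a term at the $i$th child of $a$. Put $K(x):=\{x\}\cup\bigcup_{i\in P_y}K(x_i)$.

In both cases $x$ has color $y$, and $|K(x)|\le U$. Let $E$ be the set of terms. A term is determined by its vertex and a list of at most $U$ colors, so $|E|\le2m^hr^U=r^{O(1)}$.

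Let $\mathcal I$ consist of the rainbow sets that contain no $K(x)$ with $x$ at the root. A rainbow set of terms at a single vertex is independent. Hence all singletons are independent and the rank is $r$.

**Claim:** $\omega_{\rm ind}\le s/r$, where $s:=hmU=O(r^{2/h})$.

Suppose an inner independence system $\mathcal J$ has $\omega(\mathcal J)>s/r$. We prove the following by induction on $i$: if $a$ has height $i$, and $A\in\mathcal J$ has $|A|\le s-imU$, then $A\cup K(x)\in\mathcal J$ for some term $x$ at $a$.

For a leaf, apply Lemma 6 to its $r$ terms. For $i>0$, apply the induction hypothesis to the $m$ children in turn. Each application adds at most $U$ elements, so the size never exceeds $s-(i-1)mU$. We obtain terms $x_1,\dots,x_m$ at the children with

$$A':=A\cup K(x_1)\cup\dots\cup K(x_m)\in\mathcal J.$$

The $r$ terms $(a,y,(x_j)_{j\in P_y})$, $y\in[r]$, form an independent set. By Lemma 6, one of them, say $x$, has $A'+x\in\mathcal J$. Downward closure gives $A\cup K(x)\in\mathcal J$, which completes the induction.

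Taking $A=\emptyset$ and $a$ to be the root contradicts $\mathcal J\subseteq\mathcal I$.

**Claim:** $\omega_{\rm fam}\ge1/(1+\varepsilon)$.

Call a vertex of height $i$ **heavy** for $A$ if $A$ has at least $k^i$ terms at that vertex and its descendants. Call it **light** otherwise. Let $\mathcal F$ consist of the rainbow sets $A$ such that every term $x$ with $K(x)\subseteq A$ is at a vertex heavy for $A$. The root is light for every rainbow set because $k^h>r$. Thus $\mathcal F$ is an inner family. Given the sets $P_y$, membership in $\mathcal I$ and in $\mathcal F$ can be tested in polynomial time.

Fix $A\in\mathcal F$. Call a pair $(a,y)$ **critical** if $a$ is an internal vertex that is light for $A$, and at least $u-1$ of its children indexed by $P_y$ are heavy for $A$. A light vertex has fewer than $k$ heavy children. The total number of heavy vertices is at most $\sum_{i\ge0}|A|/k^i\le2|A|$. By Lemma 7, there are at most $\varepsilon|A|$ critical pairs.

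Let $e\in\operatorname{cl}_{\mathcal F}(A)$ have a color that does not occur in $A$. Then $A+e$ is rainbow but not in $\mathcal F$. So some term $x$ with $K(x)\subseteq A+e$ is at a vertex $a$ that is light for $A+e$. Choose $x$ with $a$ of least height, and let $y$ be its color.

The vertex $a$ is internal, since $x$ alone would make a leaf heavy. By minimality, the children indexed by $P_y$ are heavy for $A+e$. All but at most one of them are heavy for $A$, because $e$ belongs to at most one of their subtrees. Hence $(a,y)$ is critical.

This pair determines the color of $e$. If $y$ does not occur in $A$, then $e=x$ has color $y$. If $y$ occurs in $A$, then $x$ is the unique element of $A$ with that color. In this case $K(x)\not\subseteq A$, because $A\in\mathcal F$ and $a$ is light for $A$. So $e$ is the unique element of $K(x)\setminus A$.

Consequently $\operatorname{cl}_{\mathcal F}(A)$ has at most $(1+\varepsilon)|A|$ colors, and its rank is at most this number. ∎

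### 3.2 | An example with nearly the largest possible gap

The forbidden sets above grow by a factor $u$ at each level. We now keep only $u$ downward paths from each vertex of a binary tree, sampled from the paths kept at its two children. This is the device of Döttling et al. (2019). Here a color selects the sample, and the inner family excludes the few colors that would bias it.

For this subsection, put

$$h:=\lceil\log_2r\rceil+2,\quad u:=4h^3,\quad\ell:=8h^2,\quad g:=1+\lceil(\ell+2)/\varepsilon\rceil.$$

Given sets $L_1,\dots,L_r\subseteq[u]$, call a color $y$ **biased** for a pair $(P,Q)$ of subsets of $[u]$ if

$$|P\cap L_y|+|Q\setminus L_y|>\frac{|P|+|Q|}{2}+2h^2.$$

**Lemma 8.** *The sets $L_y$ can be chosen so that every pair $(P,Q)$ has at most $\ell$ biased colors.*

The proof is in Appendix A.1. We fix such a choice.

*Proof of Theorem 5(c).* Put $s:=u(h+1)^2(g+1)+g=O(h^7/\varepsilon)$. We construct a system with $\omega_{\rm ind}\le s/r$ and $\omega_{\rm fam}\ge1/(1+\varepsilon)$. If $s\ge r$, the system $2^{[r]}$ will do. So assume $s<r$, and in particular $g<r$.

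Number the vertices of the complete binary tree of height $h$ by $1,\dots,N$ in postorder: left subtree, right subtree, root. A **move** is a pair $(D,y)$ with $D\subseteq[r]$, $|D|=g$, and $y\in[r]$. A **history** is a sequence of at most $N$ moves. A nonempty history $x$ **sits at** the vertex numbered by its length $|x|$. We write $w(D,y)$ for the history $w$ followed by the move $(D,y)$.

For each history $w$ with $|w|<N$, the ground set contains two kinds of elements:

- an element $(w,d)$ of color $d$ for each $d\in[r]$;
- an element $(w,D,y)$ of color $y$ for each move $(D,y)$.

The **block** of the history $x=w(D,y)$ is

$$B(x):=\{(w,d):d\in D\}\cup\{(w,D,y)\}.$$

If $x$ sits at an internal vertex, let $x^0$ and $x^1$ be the prefixes of $x$ that sit at its left and right child. They are prefixes of $w$ and do not depend on $(D,y)$. For $j\in[u]$, define

$$T_j(x):=\begin{cases}B(x)&\text{if $x$ sits at a leaf},\\ B(x)\cup T_j(x^0)&\text{if $x$ sits at an internal vertex and }j\in L_y,\\ B(x)\cup T_j(x^1)&\text{if $x$ sits at an internal vertex and }j\notin L_y.\end{cases}$$

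Put $K(x):=\bigcup_{j\in[u]}T_j(x)$. Then $|K(x)|\le u(h+1)(g+1)$, and at internal vertices

$$K(x)\subseteq B(x)\cup K(x^0)\cup K(x^1).\tag{2}$$

Let $\mathcal I$ consist of the rainbow sets that contain no $K(x)$ with $|x|=N$. Every $K(x)$ has elements of both kinds, so a rainbow set of elements of one kind is independent. Hence all singletons are independent and the rank is $r$.

**Claim:** $\omega_{\rm ind}\le s/r$.

Call a nonempty prefix $p$ of a history $w$ **pending** if the vertex $|p|$ has no parent among $1,\dots,|w|$. The pending prefixes other than $w$ itself sit at left children of distinct proper ancestors of the vertex $|w|$. So there are at most $h+1$ pending prefixes. Let $S(w)$ be the union of their sets $K(p)$. Then $|S(w)|\le s-g$.

Let $x=w(D,y)$. Every pending prefix of $x$ other than $x$ is pending for $w$. So are $x^0$ and $x^1$, when they are defined. By (2),

$$S(x)\subseteq S(w)\cup B(x).\tag{3}$$

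Suppose an inner independence system $\mathcal J$ has $\omega(\mathcal J)>s/r$. For the empty history, $S(w)=\emptyset\in\mathcal J$. Now let $S(w)\in\mathcal J$ with $|w|<N$. Apply Lemma 6 $g$ times with $O=\{(w,d):d\in[r]\}$. This adds elements $(w,d)$, $d\in D$, for some $D$ of size $g$. Apply the lemma once more with $O=\{(w,D,y):y\in[r]\}$. Before each application the current set has size at most $s$.

We obtain $x=w(D,y)$ with $S(w)\cup B(x)\in\mathcal J$. By (3) and downward closure, $S(x)\in\mathcal J$. Repeating this step yields a history $x$ of length $N$ with $K(x)=S(x)\in\mathcal J$, contrary to $\mathcal J\subseteq\mathcal I$.

**Claim:** $\omega_{\rm fam}\ge1/(1+\varepsilon)$.

We describe a process that builds a set $A$ and maintains a set of **banned** colors. Both start empty and only grow. At each step, any element may be added whose color is neither banned nor present in $A$.

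A nonempty history $x$ is **complete** if $B(x)\subseteq A$. Its **score** is

$$\sigma(x):=\{j\in[u]:T_j(x)\subseteq A\},$$

which is empty while $x$ is incomplete. To **disable** an incomplete history $x$, we ban the color of the first element of $B(x)\setminus A$ in some fixed order of $E$. A disabled history never becomes complete.

A history $w$ is **opened** at the moment when $A$ first has $g-1$ elements of the form $(w,d)$. At that moment all histories $w(D,y)$ are incomplete. If the vertex $|w|+1$ is internal, let $p_0,p_1$ be the prefixes of $w$ that sit at its left and right child, and do the following at once.

1. Disable each of $p_0,p_1$ that is incomplete.
2. Consider each color $y$ that is biased for $(\sigma(p_0),\sigma(p_1))$. If $A$ contains an element of the form $(w,D,y)$, which is then unique, disable $w(D,y)$. Otherwise ban $y$.

After step 2, no history $w(D',y)$ with $y$ biased can become complete. Either it has been disabled, or the element $(w,D',y)$ is missing and its color is used or banned.

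Each opening bans at most $\ell+2$ colors, and at most $|A|/(g-1)$ histories have been opened. Hence at most $\varepsilon|A|$ colors are banned at any time.

It remains to show that the process stays in $\mathcal I$. We first prove, by induction on the height of its vertex, that the score of a complete history never changes. At a leaf the score is $[u]$. Let $x=w(D,y)$ be complete and sit at an internal vertex. Then $w$ was opened before $x$ became complete. At the opening, each of $x^0,x^1$ was complete or was disabled. Their scores have been constant ever since, by induction in the first case and because they stay empty in the second. From the completion of $x$ onward,

$$\sigma(x)=(\sigma(x^0)\cap L_y)\cup(\sigma(x^1)\setminus L_y),$$

so this score is constant too.

The same argument shows that $(\sigma(x^0),\sigma(x^1))$ is still the pair used in step 2. Since $x$ is complete, $y$ is not biased for this pair. Therefore

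$$|\sigma(x)|\le\frac{|\sigma(x^0)|+|\sigma(x^1)|}{2}+2h^2.\tag{4}$$

Inequality (4) also holds when $x$ is incomplete, as the left side is then zero.

Now let $|x|=N$. The blocks of its prefixes are pairwise disjoint, and $|A|\le r$. So at most $r$ of the $2^h$ prefixes that sit at leaves are complete. Applying (4) through all $h$ levels gives

$$|\sigma(x)|\le\frac{ur}{2^h}+2h^3\le\frac u4+\frac u2<u.$$

Thus $K(x)\not\subseteq A$. Since $A$ is rainbow, $A\in\mathcal I$.

Let $\mathcal F$ be the inner family of all sets that the process can build. For $A\in\mathcal F$, fix one way of building it. Every element whose color is neither used nor banned extends $A$ within $\mathcal F$. So $\operatorname{cl}_{\mathcal F}(A)$ has at most $(1+\varepsilon)|A|$ colors, and $\omega(\mathcal F)\ge1/(1+\varepsilon)$. ∎

**Remark 9.** The ground set in this construction is at least exponential in $r$. Its guarantee does not rely on reconsidering elements. Used and banned colors stay unavailable, so one pass of the process in order of decreasing value satisfies (1) with $1/(1+\varepsilon)$ in place of $\omega(\mathcal F)$.

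## 4 | INNER FAMILIES IN PACKING INSTANCES

A **packing instance** is a finite downward closed set $\mathcal D\subset\mathbb Z^n_{\ge0}$. Let $\mathcal O\subseteq\mathcal D$ be such that every coordinate is positive in some member, and let $G$ be any subset of $\mathcal D$ that contains $\mathbf0$. Write $e^i$ for the $i$th unit vector, and $\wedge$ and $\vee$ for the componentwise minimum and maximum.

> **Definition.** A point of $G$ is **reachable** if it can be built from $\mathbf0$ by unit increments within $G$. For $x\in G$, put $\bar x_i:=x_i$ if $x+e^i\in G$, and $\bar x_i:=\infty$ otherwise. Define
> $$\omega(G):=\min\left\{\frac{\|x\|_1}{\max_{o\in\mathcal O}\|o\wedge\bar x\|_1}:x\text{ reachable},\ \bar x\ne\mathbf0\right\}.$$

If $G$ is downward closed, then $x\in G$ is maximal among the points of $G$ below $\alpha$ exactly when $x\le\alpha\le\bar x$. For such $G$ and $\mathcal O=\mathcal D$, we recover the generalized height-quotient of de Vries et al. (2025).

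Put $\Delta_if(x):=f(x+e^i)-f(x)$. For $\kappa\in[0,1]$, let $\mathcal C_\kappa$ consist of the nondecreasing functions $f:\mathbb Z^n_{\ge0}\to\mathbb R_+$ with $f(\mathbf0)=0$ such that, for all $i$ and all $x\le y$,

$$\Delta_if(x)\ge\Delta_if(y)\qquad\text{and}\qquad\Delta_if(x)\ge(1-\kappa)\,\Delta_if(x_ie^i).$$

The first condition is that of diminishing returns, and the second bounds the curvature. The members of $\mathcal C_0$ are the separable discrete concave ones. The greedy algorithm starts at $\mathbf0$ and takes a unit step of largest gain within $G$ for as long as a positive gain is available.

The next result extends Theorem 16 of de Vries et al. (2025). The passage to nonseparable functions follows Fisher et al. (1978) and Conforti and Cornuéjols (1984).

**Theorem 10.** *For $f\in\mathcal C_\kappa$, every greedy output $z$ on $G$ satisfies*

$$f(z)\ge\frac{\omega(G)}{1+\kappa\,\omega(G)}\max_{o\in\mathcal O}f(o).$$

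*For $\kappa=0$, the factor $\omega(G)$ is the exact worst-case ratio for every $G$.*

*Proof.* For the inequality we may assume $\omega:=\omega(G)>0$. Let $\mathbf0=x^0,\dots,x^T=z$ be the run, and fix $o\in\mathcal O$. Identify a vector $x$ with its set of units $\{(i,j):1\le j\le x_i\}$.

Give each unit of $z$ a weight equal to the gain of the step that added it. Give each unit $(i,j)$ with $j>z_i$ the weight $\Delta_if(z+(j-1-z_i)e^i)$. Write $W$ for total weight, so that $W(z)=f(z)$. By diminishing returns, a unit $(i,j)$ with $j>x^t_i$ has weight at most $\Delta_if(x^t)$.

For $\theta>0$, let $t=t(\theta)$ be the largest number such that the first $t$ steps all gain at least $\theta$. Every step available at $x^t$ gains less than $\theta$. So each unit $(i,j)$ of weight at least $\theta$ has $j\le\overline{x^t}_i$. Hence $o$ has at most $\|o\wedge\overline{x^t}\|_1\le t(\theta)/\omega$ such units. Integrating over $\theta$ gives $W(o)\le f(z)/\omega$.

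Adding units one at a time, the two conditions on $f$ yield

$$f(o)+(1-\kappa)W(z\setminus o)\le f(o\vee z)\le W(z)+W(o\setminus z).$$

Therefore $f(o)\le W(o)+\kappa W(z\setminus o)\le(1/\omega+\kappa)f(z)$.

For tightness, let $x$ attain $\omega(G)$ and take $f(y):=\|y\wedge\bar x\|_1$, which lies in $\mathcal C_0$. Some run reaches $x$ by steps of gain one and stops there. Its ratio is $\omega(G)$. ∎

## 5 | APPLICATIONS

### 5.1 | Application to auctions

In the spectrum auction studied by Milgrom and Segal (2020), a greedy procedure chooses the license holders to be reassigned, and the other licenses are bought. Algorithm 1 has the same deferred-acceptance form for every inner family. When $A$ has been reassigned, the score of an active bidder $e$ is its bid if $A+e\in\mathcal F$, and zero otherwise.

Suppose ties are broken in a fixed order. If a reassigned bidder raises its bid, the run is unchanged until that bidder is selected, which happens no later than before. The allocation is thus monotone, and threshold prices make truthful bidding a dominant strategy for holders of a single license. Dropping downward closure preserves this incentive property, and Theorem 2 bounds the value of the reassigned licenses.

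### 5.2 | Application to a single knapsack constraint

Theorem 5 concerns specially built systems. For one knapsack constraint, the additional freedom brings no gain.

**Proposition 11.** *Let $\mathcal I=\{A\subseteq[n]:\sum_{i\in A}c_i\le b\}$ with nonnegative sizes $c_i$. For every acceptable set that covers $[n]$, we have $\omega_{\rm fam}=\omega_{\rm ind}=\omega_{\rm mat}$.*

*Proof.* Assume $c_1\ge\dots\ge c_n$. Run Algorithm 1 on a best inner family with $v_1>\dots>v_n>0$. By (1), the output $X$ satisfies $|X\cap[i]|\ge\omega_{\rm fam}\,r_{\mathcal O}([i])$ for all $i$. Consider the laminar matroid

$$\mathcal M:=\{A\subseteq[n]:|A\cap[i]|\le|X\cap[i]|\text{ for all }i\}.$$

The $j$th item of any $A\in\mathcal M$ is no larger than the $j$th item of $X$, so $\mathcal M\subseteq\mathcal I$.

Given $A\in\mathcal M$, let $i\in\{0,\dots,n\}$ be largest with $|A\cap[i]|=|X\cap[i]|$. All later constraints are slack, so $\operatorname{cl}_{\mathcal M}(A)\subseteq[i]\cup A$. Hence

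$$r_{\mathcal O}(\operatorname{cl}_{\mathcal M}(A))\le\frac{|A\cap[i]|}{\omega_{\rm fam}}+|A\setminus[i]|\le\frac{|A|}{\omega_{\rm fam}}.$$

Thus $\omega_{\rm mat}\ge\omega_{\rm fam}$. ∎

For $\mathcal O=\mathcal I$, the second equality is Conjecture 1 of de Vries et al. (2025).

## 6 | CONCLUSION

The exact analysis of greedy inner approximation does not need downward closure. Without that requirement, the best inner family is optimal among deterministic sequential rules. The largest factor by which it can outperform the best inner independence system at rank $r$ lies between $\Omega(r/\log^7r)$ and $O(r/\log r)$.

We have not determined the correct power of the logarithm, nor the largest gap as a function of $|E|$. Our comparison concerns one fixed family of each kind; it does not cover random mixtures of families or the best of several greedy runs. It would also be useful to identify natural, compactly described constraints on which inner families give a large gain and can be found efficiently.

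## APPENDIX A

### A.1 | Omitted arguments

Both lemmas follow from the standard union-bound argument for random expanders and samplers.

*Proof of Lemma 7.* Choose the sets $P_y$ independently and uniformly among the $u$-element subsets of $[m]$. The empty set $Q$ imposes no condition, since $u\ge2$. Fix $Q$ of size $q$ with $1\le q\le k$. For each $y$,

$$\Pr\big(|P_y\cap Q|\ge u-1\big)\le u(q/m)^{u-1}\le k^{2-u}.$$

Put $t:=\lfloor\varepsilon q/2\rfloor+1$. The probability that at least $t$ colors have this property is at most

$$(rk^{2-u})^t\le k^{(h+2-u)t}\le k^{-6t/\varepsilon}\le k^{-3q}.$$

There are at most $k^{2q}$ sets of size $q$. The total failure probability is therefore at most $\sum_{q\ge1}k^{-q}<1$. ∎

*Proof of Lemma 8.* Choose the sets $L_y$ independently and uniformly among all subsets of $[u]$. For fixed $P,Q,y$, the quantity $|P\cap L_y|+|Q\setminus L_y|$ is a sum of $u$ independent variables in $[0,1]$, and its mean is $(|P|+|Q|)/2$. By the inequality of Hoeffding (1963), such a sum exceeds its mean by more than $\lambda$ with probability at most $\exp(-2\lambda^2/u)$. Taking $\lambda=2h^2$ shows that $y$ is biased with probability at most $\exp(-2h)$.

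Since $r\le\exp(h)$, the probability that a given pair has at least $\ell$ biased colors is at most

$$r^\ell\exp(-2h\ell)\le\exp(-h\ell)=\exp(-2u).$$

There are $4^u$ pairs, and $4^u\exp(-2u)<1$. ∎

### A.2 | Omitted calculations

*Calculations in Example 1.* Let $\mathcal O=\mathcal I$ and $\mathcal F:=\mathcal I\setminus\{\{a,b\}\}$. The rank is 6, attained by $E\setminus\{a\}$. We check that $\operatorname{cl}_{\mathcal F}(A)$ has rank at most $2|A|$ for every $A\in\mathcal F$.

This is immediate for $|A|\ge3$. The closure of $\emptyset$ is empty, and that of a singleton has at most two elements. The closure of $\{a,c\}$ is the dependent set $\{a,c,z_1,z_2,z_3\}$, which has rank 4. Every other pair in $\mathcal F$ lies in at most two forbidden triples, so its closure has at most four elements. Equality holds for $\{a,c\}$, and hence $\omega(\mathcal F)=1/2$.
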